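# Fejér monotonicity up to a constant: a strongly convergent proximal point algorithm and a characterization of superreflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, Rockafellar's proximal point algorithm never moves away from a solution, but it may fail to converge strongly. In every superreflexive Banach space, smooth or not, we construct a modification which converges strongly whenever a solution exists and never increases the distance to any solution by more than a fixed factor. It converges linearly under a local error bound. Conversely, in a reflexive space which is not superreflexive, no deterministic method that evaluates the resolvent at its own iterates has the first two properties. Both results follow from a characterization of superreflexivity by rules for projecting onto decreasing sequences of convex sets.

**Key Words and Phrases:** Maximal monotone operator, proximal point algorithm, strong convergence, Fejér monotonicity, generalized projection, superreflexive Banach space.

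**2020 Mathematics Subject Classification:** 47H05, 47J25, 46B03, 46B20, 90C25.

## 1. Introduction

Let $X$ be a real Banach space and let $T:X\to 2^{X^*}$ be maximal monotone. We consider the inclusion

$$0\in Tx,$$

whose solution set $S$ is assumed nonempty. When $X$ is a Hilbert space, the proximal point algorithm (PPA) of Rockafellar [17] is $x_{n+1}=(I+r_nT)^{-1}x_n$, where $\inf r_n>0$. Its iterates satisfy

$$\|x_n-z\|\le M\|x_m-z\|,\qquad m\le n,\quad z\in S, \tag{1.1}$$

with $M=1$. We call a sequence satisfying (1.1) *$M$-Fejér* with respect to $S$. The inequality says that accuracy, once reached, is kept. If $x_n\to\bar x$, it gives $\|x_n-\bar x\|\le(M+1)\operatorname{dist}(x_n,S)$, which is the usual way of turning error bounds into convergence rates [3].

Two obstacles are well known. Güler [9] showed that PPA need not converge strongly. And in a space of dimension at least three which is not a Hilbert space, even a single projection onto a convex set cannot always be chosen to satisfy (1.1) with $M=1$; this follows from Klee's theorem [12].

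Strong convergence has been restored in Hilbert spaces [19, 22] and in uniformly convex, uniformly smooth spaces [11]. Chebbi, Altwaijry and Xu [5] took up uniformly convex spaces without smoothness, and the problem of finding suitable projections in them. These works do not provide (1.1). This leaves two questions.

1. Can strong convergence be combined with (1.1), for some constant $M$, outside Hilbert spaces?
2. Is uniform convexity really needed, or could better projections do without it?

We answer both. A *projection rule* selects points $x_n\in C_n$ from a decreasing sequence of closed convex sets, without knowing the later sets. A *proximal method* is any deterministic algorithm that learns about $T$ by evaluating resolvents at its own iterates. Precise definitions are in Section 2.

**Theorem 1.1.** *For a real Banach space $X$ the following are equivalent.*

(a) *$X$ is superreflexive, that is, it has an equivalent uniformly convex norm.*

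(b) *There are a projection rule and a constant $M$ such that, whenever $\bigcap C_n\ne\emptyset$, the selected points converge strongly and are $M$-Fejér with respect to $\bigcap C_n$.*

(c) *There is a projection rule such that, whenever $\bigcap C_n$ is a single point, the selected points are $M$-Fejér with respect to it for some $M$, which may depend on the data.*

*If $X$ is reflexive, these are also equivalent to each of the following.*

(d) *There are a proximal method and a constant $M$ such that, for every maximal monotone $T$ with $S\neq\emptyset$, every run converges strongly to a point of $S$ and satisfies* (1.1).

(e) *There is a proximal method whose runs converge strongly to a minimizer for every $T=\partial f$ with $f$ continuous, convex and attaining its minimum, and satisfy* (1.1) *with a constant depending on the run whenever the minimizer is unique.*

The method in (d) also converges linearly under a local error bound (Theorem 4.6). The positive implications are proved in Section 4 and the converses in Section 5.

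## 2. Preliminaries

### 2.1. Uniformly convex and superreflexive spaces

We write $B(c,r)$ for a closed ball and $B_X=B(0,1)$. Uniform convexity is used in the following form, obtained by applying its definition to midpoints.

**Proposition 2.1.** *Let $X$ be uniformly convex. For each $\varepsilon>0$ there is $\omega=\omega(\varepsilon)\in(0,1/2]$ such that every convex subset of a shell*

$$\{u:(1-\omega)R\le\|u-a\|\le(1+\omega)R\}$$

*has diameter at most $\varepsilon R$.*

For the converse we use the theorems of James [10] and Enflo [8]; see also [16].

**Proposition 2.2.** *If $X$ has no equivalent uniformly convex norm, then for each $n$ there are $\tilde e_1,\dots,\tilde e_n\in B_X$ and $f_1,\dots,f_n\in B_{X^*}$ such that $f_i(\tilde e_l)=1/2$ for $i\le l$ and $f_i(\tilde e_l)=0$ for $i>l$.*

### 2.2. Projection rules

A *projection rule* assigns a point $x_n\in C_n$ to each $x_0\in X$ and each finite family $C_1\supset\dots\supset C_n$ of nonempty closed convex sets. No continuity is required, and $x_n$ need not minimize anything.

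Successive metric projections form such a rule. So do the generalized projections of [1, 5], whether they are applied to $x_{n-1}$ or to $x_0$.

### 2.3. Maximal monotone operators and proximal methods

Let $X$ be reflexive, and let $J$ be its normalized duality map, possibly multivalued. A *proximal pair* at $x$ with parameter $r>0$ is a pair $(y,v)$ with

$$v\in Ty,\qquad rv\in J(x-y). \tag{2.1}$$

Such pairs exist, because $J+A$ is surjective for every maximal monotone operator $A$ on a reflexive space [18]. In a Hilbert space, (2.1) says that $y=(I+rT)^{-1}x$.

A *proximal method* prescribes $x_n$ and $r_n>0$ as arbitrary functions of the initial point $x_0$ and the pairs $(y_k,v_k)$, $k<n$. In a *run* for $T$, each $(y_k,v_k)$ is some proximal pair at $x_k$ with parameter $r_k$. The other standard resolvent, used in [5, 11], is treated in Remarks 4.7 and 5.3.

## 3. Existing modifications and related results

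### 3.1. Anchored methods

The hybrid methods of Solodov and Svaiter [19], Kamimura and Takahashi [11], Ohsawa and Takahashi [14], and Chebbi, Altwaijry and Xu [5] project the initial point onto sets built from the half-spaces

$$H_n=\{u:\langle u-y_n,v_n\rangle\le0\}\supset S. \tag{3.1}$$

The shrinking projection method [20] keeps all earlier constraints. The contraction-proximal algorithm [22] averages each resolvent with a fixed anchor.

Projecting a fixed anchor does not give (1.1) with a uniform constant, even in the Euclidean plane. Take

$$x_0=(0,-1),\qquad C_1=\{u_2\ge0\},\qquad C_2=C_1\cap\{\varepsilon u_1+u_2\ge\varepsilon^2\}.$$

The projections of $x_0$ are $x_1=(0,0)$ and $x_2=(\varepsilon,0)$. The distance to $z=(0,\varepsilon^2)\in C_2$ grows by a factor greater than $1/\varepsilon$.

### 3.2. Substitutes for Fejér monotonicity

In uniformly convex and uniformly smooth spaces, Alber's projections [1] are Fejér monotone for a Bregman distance. In terms of the norm this gives a nonlinear estimate on bounded sets. Other generalizations of Fejér monotonicity are studied in [13, 15].

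Our model of a projection rule is that of nested convex body chasing [2], where the quantity controlled is the total path length. Deville and Matheron [6] related Banach space geometry to a different game, in which the player who chooses the sets tries to force convergence.

The construction below borrows the cone-shaped sets of Ekeland's principle [7] and a merging schedule of the binary-counter type [4].

## 4. A new strongly convergent modification of PPA

### 4.1. A projection rule in uniformly convex spaces

In this subsection $X$ is uniformly convex. Put

$$\kappa=\frac1{72},\qquad \gamma=\frac{\kappa\,\omega(\kappa/8)}7,\qquad G=\frac8\gamma .$$

We write $\alpha\lesssim\beta$ if $\alpha\le c\beta$ with $c$ depending only on the function $\omega$.

The rule is a procedure with a *position* $x$, initially $x_0$, and a *current set* $C$, initially $C_1$. Whenever $x\in C=C_n$, it records $x_n=x$ and replaces $C$ by $C_{n+1}$. Thus every instruction below is executed with $x\notin C$.

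There are two routines, which call each other. Hold keeps the position in a given ball for as long as $C$ reaches deep into that ball. Pursue steers the position toward a target at a rate controlled by the new constraints. After each move it calls Hold, so that it does not run away from points which are still feasible. The procedure begins by calling Hold$(X)$.

**Hold$(B)$.** Here $B=B(c,r)$ contains $x$, or $B=X$. Let $a$ be the position at the time of the call. Put $\Delta(u)=r-\|u-c\|$, with $\Delta\equiv+\infty$ if $B=X$, and define the closed convex sets

$$V_\lambda=\{u:\Delta(u)\ge\lambda\|u-a\|\}\subset B,\qquad\lambda>0 .$$

- **(H1)** While $C\cap V_{3\kappa}\ne\emptyset$: let $y$ be the point of $C\cap V_{\kappa+\gamma}$ nearest to $a$, put $R=\|y-a\|$, and call Pursue$(B(y,\gamma R/2))$.
- **(H2)** If $x\ne a$, call Hold$(B(x,\kappa\|x-a\|))$. Then return.

We call $y$ a *target* and $R$ a *scale* of this call. Since $a\notin C$, every scale is positive.

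For a ball $U=B(y,b)$ and $t\ge0$, put

$$U_t(p)=e^{-t}p+(1-e^{-t})U .$$

This is a ball of radius $b_t=(1-e^{-t})b$. We have $b_{s+t}\le b_s+b_t$, and

$$p'\in U_s(p)\quad\Longrightarrow\quad U_t(p')\subset U_{s+t}(p). \tag{4.1}$$

**Pursue$(U)$**, where $U=B(y,b)$. The routine keeps a clock $\tau$, initially $0$, and a partition of $[0,\tau]$ into intervals called *blocks*. The number $0$ and the endpoints of the blocks are *marks*. Put $x(0)=x$. While the *test* $C\cap B(y,b/2)\neq\emptyset$ succeeds, perform the following *step*.

- **(P1)** Let $\sigma>0$ be least such that $U_\sigma(x)$ meets $C$. Move $x$ to a point of $U_\sigma(x)\cap C$, append a block of length $\sigma$, and increase $\tau$ by $\sigma$.
- **(P2)** While the last block is at least half as long as the preceding one, merge the two. This erases the mark between them.
- **(P3)** If the last block is $[m,\tau]$, call Hold$(U_{\tau-m}(x(m)))$. When it returns, put $x(\tau)=x$.

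When the test fails, return.

The number $\sigma$ exists. Indeed, the distance from the center of $U_t(x)$ to $C$, minus $b_t$, is continuous in $t$, positive at $0$ and negative for large $t$; and distances to $C$ are attained.

After (P2) each block is more than twice as long as the next. Hence

$$\tau-m<2\lambda\quad\text{for every block }[m,m+\lambda]. \tag{4.2}$$

**Lemma 4.1.** *The procedure defines a projection rule, and has the following properties.*

(i) *In a pursuit, once $x(m)$ is defined and as long as $m$ is a mark,*

$$x\in U_{\tau-m}(x(m))\subset B(x(m),Gb_{\tau-m}).$$

(ii) *During* (H1)*, the position lies in $V_\kappa\cap B(a,(1+\gamma)R)$, where $R$ is the latest scale. During the whole call it lies in $B\cap B(a,2R)$.*

*Proof.* The scales of a call are nondecreasing, because $C$ decreases. If $u\in B(y,\gamma R/2)$, then

$$\Delta(u)-\kappa\|u-a\|\ge\gamma R-(1+\kappa)\gamma R/2\ge0 .$$

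So the ball passed to Pursue lies in the convex set $V_\kappa\cap B(a,(1+\gamma)R)$, which also contains $a$. For $x$ in this set, the ball in (H2) lies in $B\cap B(a,2R)$.

By (4.1), the ball in (P3) contains the position. It lies in $U_{\tau-m'}(x(m'))$ for every mark $m'\le m$, and hence in the convex hull of $x(0)$ and $U$. The points of that hull are at most $4R=Gb$ apart. Statements (i) and (ii) now follow together by induction on the number of instructions executed.

Finally, only finitely many instructions separate two moves. At any moment finitely many calls are open. A new pursuit moves at once, since its target is in $C$. A new call of Hold either starts a pursuit or returns at once. The outermost call never returns. □

We shall use the following immediate consequence of (H1) and the nesting of the sets:

$$\text{once a call of Hold has left (H1), }C\text{ is disjoint from its set }V_{3\kappa}. \tag{4.3}$$

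**Lemma 4.2.** *In a call of Hold, put $F(u)=\Delta(u)-(\kappa+\gamma)\|u-a\|$. If the scale $R$ is chosen when the current set contains $z$, then*

$$R\le\|z-a\|+\frac{\max\{0,-F(z)\}}{\kappa}\le\Big(1+\frac2\kappa\Big)\|z-a\|. \tag{4.4}$$

*Consecutive scales $R,R'$ satisfy $R'\ge(1+\omega(\gamma/4))R$.*

*Proof.* For $B=X$, (4.4) is clear. Otherwise $F$ is concave and $2$-Lipschitz, and $F(a)\ge0$. This gives the second inequality.

For the first, take $w\in C\cap V_{3\kappa}$, so that $F(w)\ge\kappa\|w-a\|>0$. Put $\mu=\max\{0,-F(z)\}$ and $\theta=\mu/(\mu+\kappa\|w-a\|)$. By concavity, $(1-\theta)z+\theta w\in C\cap V_{\kappa+\gamma}$. This point is within $\|z-a\|+\mu/\kappa$ of $a$.

Let $y,y'$ be consecutive targets. The pursuit of $y$ has ended, so $\|y'-y\|>\gamma R/4$. By the minimality of $y$, the segment $[y,y']$ lies in $\{u:R\le\|u-a\|\le R'\}$. Proposition 2.1 gives the last assertion. □

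In particular, as long as $z\in C$, a call of Hold started at $a$ keeps the position within $\lesssim\|a-z\|$ of $z$. The next lemma gives such a bound for a pursuit which is already in progress.

**Lemma 4.3.** *At every successful test of a pursuit, $\tau\lesssim1$.*

*Moreover, suppose that at some test the clock is $m_0$ and $\|x-z\|\le\rho$, where $\rho>0$. Then, for the rest of the pursuit and as long as $z\in C$, all positions satisfy $\|x-z\|\lesssim\rho$, and $b(\tau-m_0)\lesssim\rho$ at successful tests.*

*Proof.* At a successful test choose $y'\in C\cap B(y,b/2)$, and write $[u]_t=e^{-t}u+(1-e^{-t})y'$. If $u\in C$, then $[u]_t\in C$. For all $u$ and $p$,

$$[u]_t\text{ is within }e^{-t}\|u-p\|+b_t/2\text{ of the center of }U_t(p). \tag{4.5}$$

Taking $p=x$ and $u$ nearest to $x$ in $C$, we see that the next step satisfies

$$b_\sigma\le2\operatorname{dist}(x,C). \tag{4.6}$$

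*Part 1: lengths of blocks.* At a successful test, every block $[m,m+\lambda]$ and every $u\in C$ satisfy

$$b_\lambda<4e^{-\lambda}\|u-x(m)\|. \tag{4.7}$$

Indeed, Hold$(U_\lambda(x(m)))$ was called when this block was formed, and has returned. If (4.7) failed, then by (4.5) the point $q=[u]_\lambda\in C$ would satisfy $\Delta(q)\ge b_\lambda/4$ and $\|q-a\|\le2b_\lambda$ for that call. This contradicts (4.3).

With $m=0$ and $u=y'$, (4.7) gives $e^\lambda<1+4G$. Hence $\tau\lesssim1$ by (4.2). Consequently $bt\lesssim b_t$ for $0\le t\le\tau$.

*Part 2: the life of one mark.* Suppose that $\|x(m)-z\|\le D$. At every successful test at which $m$ is still a mark, (4.2) and (4.7) give $b_{\tau-m}\le8D$. By Lemma 4.1(i), $\|x-z\|\lesssim D$ there. By (4.6), the next step has $b_\sigma\lesssim D$. Therefore

$$b_{\tau-m}\lesssim D\quad\text{and}\quad\|x-z\|\lesssim D \tag{4.8}$$

up to and including the move of the step which erases $m$. By Lemmas 4.1(ii) and 4.2, (4.8) also holds during the call of Hold in that step.

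*Part 3: repeated erasures.* Let $m_{i+1}$ be the clock value after the step which erases $m_i$, if there is such a step. For $i\ge1$, let $\ell_i$ be the length of the block ending at $m_i$, and let $B_i$ be the ball passed to Hold for it. These blocks increase with $i$ and contain $m_0$.

We claim that if $b_{\ell_i}\ge8\rho$, then the test following Hold$(B_{i+1})$ fails. Suppose it succeeds, and take $y'$ at that test. Put $\lambda=m_{i+1}-m_i$ and $\mu=m_i-m_0$. By (P2), $\lambda\ge\ell_i/2$, so

$$b_\lambda\ge b_{\ell_i}/2\ge4\rho .$$

By (4.1), the point $p=[x(m_0)]_\mu$ lies in $B_i$, and $U_\lambda(p)\subset B_{i+1}$. The point $z'=[z]_\mu\in C$ is within $\rho$ of $p$. So by (4.5), the point $q=[z']_\lambda\in C$ satisfies

$$B(q,b_\lambda/4)\subset U_\lambda(p)\subset B_{i+1}.$$

The call Hold$(B_{i+1})$ started at a point $a\in U_\lambda(x(m_i))$, and $x(m_i)\in B_i$. Hence

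$$\|q-a\|\le2b_{\ell_i}+2b_\lambda\le6b_\lambda .$$

Thus $q\in V_{1/24}=V_{3\kappa}$ for that call, contrary to (4.3). This proves the claim.

As long as $b_{\ell_i}<8\rho$, Lemma 4.1(i), applied to the left endpoint of the block, gives $\|x-z\|\lesssim\rho$ and $b_{\tau-m_0}\lesssim\rho$ until Hold$(B_i)$ returns. By the claim, the rest of the pursuit is covered by at most two applications of Part 2. The bound on $b(\tau-m_0)$ then follows from Part 1. □

To obtain convergence we count fluctuations. An *$h$-group* is a string of consecutive positions whose diameter is at most $h$. Call a step of a pursuit *long* if its last block, after merging, has length at least $\ell=h/(4Gb)$. We need two observations.

- **(L1)** The clock values after two consecutive long steps differ by at least $\ell/2$. Indeed, the later block either lies to the right of the earlier one or has absorbed it.
- **(L2)** The positions between the end of a long step, or the start of the pursuit, and the next long step form an $h$-group. Indeed, the clock value $m$ at the beginning of this stretch remains a mark, and $\tau-m<2\ell$ by (4.2). So Lemma 4.1(i) applies with $Gb_{\tau-m}\le h/2$.

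**Lemma 4.4.** *There are numbers $N_j$, depending only on $\omega$, with the following property. If, up to some moment, all scales of a call of Hold are at most $2^jh/4$, then its positions up to that moment split into at most $N_j$ $h$-groups.*

*Proof.* For $j=0$ use Lemma 4.1(ii). Let $j\ge1$ and $R^*=2^jh/4$.

The pursuits with $R\le h/4$ together form one group. By Lemma 4.2, the number of other pursuits is bounded in terms of $j$. By (L1) and the bound $\tau\lesssim1$, so is the number of long steps in each of them.

In view of (L2), it remains to treat the calls of Hold in those steps and the call in (H2). Their balls have radius at most $2\kappa R^*$. A scale never exceeds the diameter of the ball, so their scales are at most $R^*/2$. The induction hypothesis applies. □

**Theorem 4.5.** *Let $X$ be uniformly convex. There are a constant $M$ and numbers $N(\varepsilon)$, $\varepsilon>0$, depending only on $\omega$, such that the rule above has the following properties for all $s<t$ and $z\in C_t$.*

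(i) *$\|x_t-z\|\le M\|x_s-z\|$.*

(ii) *The points $x_s,\dots,x_t$ split into at most $N(\varepsilon)$ consecutive groups of diameter at most $\varepsilon\|x_s-z\|$.*

*If $\bigcap C_n\ne\emptyset$, then $\{x_n\}$ converges strongly to a point of $\bigcap C_n$.*

*Proof.* Stop the procedure when $x_t$ is recorded, so that every set used contains $z$. Put $\rho=\|x_s-z\|$. If $\rho=0$ there is no further move, so let $\rho>0$ and $h=\varepsilon\rho$.

Say that a call of Hold is *near* if its starting point satisfies $\|a-z\|\lesssim\rho$. By Lemmas 4.1, 4.2 and 4.4, the positions of a near call are within $\lesssim\rho$ of $z$, and they form a number of $h$-groups bounded in terms of $\varepsilon$. If $x_s=x_0$, the outermost call is near and we are done.

Otherwise consider the move which produced $x_s$, and the calls of Hold that are executing (H1) at that moment. Any of them whose current scale is less than $\rho/\gamma$ is near, by Lemma 4.1(ii). If this applies to the outermost call, we are done again. If not, let $\mathcal H$ be the innermost of these calls whose current scale $R_0$ satisfies $R_0\ge\rho/\gamma$. From now on $a$, $F$ and $V_\lambda$ refer to $\mathcal H$. We follow the procedure through three periods.

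*Until the next test of the current pursuit of $\mathcal H$.* If this pursuit made the move itself, it now calls Hold at $x_s$, and that call is near. Otherwise its call of Hold leads, through zero or more calls made in (H2), to a call executing (H1). The latter is near by the choice of $\mathcal H$. When it returns, control passes to the test without any further move.

*Until $\mathcal H$ leaves* (H1). We have $x_s\in V_\kappa$ and $\|x_s-a\|\le(1+\gamma)R_0$. Since $\rho\le\gamma R_0$, it follows that

$$\|z-a\|\le(1+2\gamma)R_0,\qquad F(z)\ge-4\gamma R_0 .$$

By (4.4), all later scales of $\mathcal H$ satisfy

$$R\le(1+5\gamma/\kappa)R_0\le2R_0. \tag{4.9}$$

By Lemma 4.2, only $\lesssim1$ pursuits remain. Applying Lemma 4.3 to each in turn gives $\|x-z\|\lesssim\rho$ throughout this period. In particular, all calls of Hold made by these pursuits are near.

By Lemma 4.3 and (L1), the period contains $\lesssim1+1/\varepsilon$ long steps of these pursuits. By (L2), the number of $h$-groups is again bounded in terms of $\varepsilon$.

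*After $\mathcal H$ leaves* (H1). Let $x'$ be the position at that moment, and let $C'$ be the set that was current when $R_0$ was chosen. For $u\in C'\cap V_\kappa$ we have $F(u)\ge-\gamma\|u-a\|$, so (4.4) gives

$$R_0\le(1+\gamma/\kappa)\|u-a\| .$$

Both $x_s$ and $x'$ lie in the convex set $C'\cap V_\kappa$. By (4.9) and Lemma 4.1(ii), both are within $(1+7\gamma/\kappa)R_0$ of $a$. Since $7\gamma/\kappa=\omega(\kappa/8)$, Proposition 2.1 applies to the segment $[x_s,x']$. We obtain

$$\|x'-x_s\|\le\kappa R_0/8,\qquad \|x'-a\|\ge R_0/2 .$$

Thus (H2) calls Hold$(B(x',r))$ with $r\ge\kappa R_0/2$, while $\|z-x'\|\le\kappa R_0/4\le r/2$. So $z$ belongs to the set $V_{3\kappa}$ of this new call, which therefore lasts until $x_t$ is recorded. It is near by the preceding paragraph.

This proves (i) and (ii). If $z\in\bigcap C_n$, then (ii) with $s=0$ bounds the number of groups independently of $t$, for every $\varepsilon$. Hence $\{x_n\}$ is Cauchy, and its limit lies in every $C_n$. □

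Apart from the values of the constants, these conclusions are unchanged by passing to an equivalent norm. They therefore hold in every superreflexive space. This proves (a)⇒(b) in Theorem 1.1.

### 4.2. The algorithm and its convergence

Let $X$ be superreflexive, with any norm. Choose $x_0\in X$. Given $x_n$:

1. take a proximal pair $(y_n,v_n)$ at $x_n$ with parameter $r_n$;
2. put $C_{n+1}=H_0\cap\dots\cap H_n$, with $H_k$ as in (3.1);
3. select $x_{n+1}\in C_{n+1}$ by the rule of Section 4.1, applied in an equivalent uniformly convex norm.

**Theorem 4.6.** *Let $X$ be superreflexive, let $T$ be maximal monotone with $S\ne\emptyset$, and let $r=\inf r_n>0$. Then $\{x_n\}$ converges strongly to some $\bar x\in S$ and satisfies* (1.1) *with $M$ depending only on $X$.*

*Suppose in addition that, for some $\mu>0$,*

$$\operatorname{dist}(y,S)\le\mu\|v\|$$

*whenever $v\in Ty$ and $(y,v)$ is close enough to $(\bar x,0)$. Then $\|x_n-\bar x\|=O(q^n)$ for some $q<1$ depending only on $X$ and $\mu/r$.*

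*Proof.* Monotonicity gives $S\subset C_n$. So Theorem 4.5 yields (1.1) and a strong limit $\bar x$. Since $x_{n+1}\in H_n$,

$$\|x_n-y_n\|^2=r_n\langle x_n-y_n,v_n\rangle\le r_n\langle x_n-x_{n+1},v_n\rangle .$$

As $r_n\|v_n\|=\|x_n-y_n\|$, this gives

$$r_n\|v_n\|=\|x_n-y_n\|\le\|x_n-x_{n+1}\|. \tag{4.10}$$

Hence $y_n\to\bar x$ and $v_n\to0$. The graph of $T$ is closed, so $\bar x\in S$.

Put $d_n=\operatorname{dist}(x_n,S)$ and $c=1+\mu/r$. Under the error bound, (4.10) gives $d_n\le c\|x_n-x_{n+1}\|$ for large $n$. Apply Theorem 4.5(ii) with $s$ large, $z\in S$ nearest to $x_s$, $\varepsilon=1/(2c)$ and $N=N(\varepsilon)$. Two consecutive points among $x_s,\dots,x_{s+N}$ lie in the same group. Hence $d_n\le d_s/2$ for some $n$ with $s\le n<s+N$.

Iterating this, and using $\|x_n-\bar x\|\le2Md_m$ for $m\le n$, we obtain the assertion with $q=2^{-1/N}$. □

This proves (a)⇒(d). The method retains all the half-spaces, and we do not claim that its limit is a projection of $x_0$ onto $S$. The constants produced by the proof are very large.

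**Remark 4.7.** Let $X$ be uniformly convex and $r_n\to\infty$, as in [5]. Then (2.1) can be replaced by

$$v_n\in Ty_n,\qquad \xi_n=\eta_n+r_nv_n,\qquad \xi_n\in Jx_n,\quad\eta_n\in Jy_n, \tag{4.11}$$

and the first assertion of Theorem 4.6 remains true.

Indeed, Theorem 4.5 again gives (1.1) and $x_n\to\bar x\in\bigcap H_n$. Thus $\langle y_n-\bar x,\eta_n-\xi_n\rangle\le0$. It follows that $\{y_n\}$ is bounded, so $v_n\to0$ and $\langle y_n-x_n,\eta_n-\xi_n\rangle\to0$. Since $J$ is uniformly monotone on bounded sets [21], $y_n-x_n\to0$. Hence $\bar x\in S$.

## 5. The necessity of superreflexivity

In this section $X$ is not superreflexive. We choose the sets, and an opponent chooses the points.

The idea is to keep feasible points near many earlier positions, at different distances. To stay close to them the opponent must keep moving toward them. With the vectors of Proposition 2.2, these movements add up instead of cancelling.

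**Lemma 5.1.** *For each integer $M\ge1$ there is $\eta\in(0,1/2)$ with the following property. Given $u_0\in B_X$, we can choose nonempty compact convex sets $B_X\supset K_1\supset K_2\supset\cdots$, in response to arbitrary replies $u_t\in K_t$, so that after finitely many rounds there are $s<t$, $z\in K_t$ and $\delta\ge\eta$ with*

$$\|u_s-z\|\le\delta,\qquad\|u_t-z\|>M\delta .$$

*Proof.* Put

$$\Lambda=8M+9,\quad k=2\Lambda+1,\quad L=32\Lambda^2,\quad \delta_j=(4\Lambda)^{-j},\quad \eta=\delta_k,\quad n=\eta^{-L^{k-1}} .$$

The space $X/\mathbb Ru_0$ is not superreflexive. Apply Proposition 2.2 there and lift the result to $X$. This gives vectors $\tilde e_l\in B_X$ and functionals $f_i$ as in that proposition, with $f_i(u_0)=0$.

Put $e_l=(\tilde e_l-u_0)/2$. For an interval $I=\{i,\dots,i'\}$ put $f_I=4(f_i-f_{i'+1})$, where $f_{n+1}=0$. Then

$$\|e_l\|\le1,\qquad\|f_I\|\le8,\qquad f_I(e_l)=\mathbf 1_I(l).$$

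Let $P$ be the convex cone generated by the $e_l$, and let $\mathfrak m=f_{\{1,\dots,n\}}$. The set $u_0+\{x\in P:\mathfrak m(x)\le1\}$ lies in $B_X$. We describe points by their displacement from $u_0$, so the opponent starts at $x=0$.

*The strategy.* We keep earlier positions $p_1,\dots,p_k$ and an interval $I$, initially $\{1,\dots,n\}$. A *$j$-phase* begins by setting $p_j=x$. For $j<k$ it then consists of $L$ successive $(j+1)$-phases. For $j=k$ it consists of one round. We play a single $1$-phase, so there are $L^{k-1}$ rounds.

In a round we first divide $I$ into $1/\eta$ equal intervals and replace it by one for which $f_I(x)\le\eta$. This is possible because $\mathfrak m(x)\le1$. Then we present $K=\tilde K\cap\{\mathfrak m\le1\}$, where

$$\tilde K=\Big\{\sum_{i=1}^k\theta_ip_i+w:\ \theta_i\ge0,\ \sum_i\theta_i=1,\ w\in P,\ \sum_i\theta_i\delta_i\le f_I(w)\Big\}.$$

The set $\tilde K$ is the convex hull of the sets $p_i+\{w\in P:f_I(w)\ge\delta_i\}$, and $\tilde K+P\subset\tilde K$. It can therefore only decrease when $I$ is reduced or some $p_i$ is replaced by a reply. The sets $K$ are compact.

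Fix $l\in I$ and put $z_j=p_j+\delta_je_l$. If the reply satisfies $\|x-z_j\|>M\delta_j$ for some $j$, we stop. Otherwise

$$\|x-p_j\|\le(M+1)\delta_j,\qquad j=1,\dots,k. \tag{5.1}$$

Since $p_1=0$, (5.1) gives $\mathfrak m(x)\le1/4$. So in every round played, $K$ contains all the points $z_j$, and stopping gives the conclusion of the lemma. Suppose that we never stop.

*An inequality for each phase.* Put $\alpha_j=1-(k+1-j)/(2\Lambda)$. For a $j$-phase, let $g=f_I$, where $I$ is the interval used in its first round. We claim that its final position can be written as

$$x=\lambda p_j+\sum_{i<j}\theta_ip_i+w,\qquad g(w)\ge\frac{\delta_j}2,\qquad \sum_{i<j}\theta_i\delta_i\le\alpha_j\,g(w), \tag{5.2}$$

where $w\in P$ and the coefficients $\lambda,\theta_i$ are nonnegative with sum $1$. For $j=1$ this is impossible, because $\alpha_1<0$. So it remains to prove (5.2), which we do by downward induction on $j$.

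By (5.1) and $g(p_j)\le\eta$, the final position satisfies

$$g(x)\le\Lambda\delta_j. \tag{5.3}$$

We first obtain a representation

$$x=\lambda_0p_j+\sum_{i\le j}\theta_ip_i+w,\qquad\lambda_0\le\frac14,\qquad\sum_{i\le j}\theta_i\delta_i\le\alpha_{j+1}\,g(w), \tag{5.4}$$

again with $w\in P$ and nonnegative coefficients with sum $1$. For $j=k$ this is the definition of $\tilde K$, with $\lambda_0=0$.

For $j<k$, let $x^1,\dots,x^L$ be the final positions of the subphases, and let $x^0=p_j$. On $P$, the functional $g$ dominates the functional of each subphase, and $\alpha_{j+1}\ge0$. The induction hypothesis therefore gives

$$x^\nu=\lambda^\nu x^{\nu-1}+\sum_{i\le j}\theta^\nu_ip_i+w^\nu,\qquad g(w^\nu)\ge\frac{\delta_{j+1}}2,\qquad\sum_{i\le j}\theta^\nu_i\delta_i\le\alpha_{j+1}\,g(w^\nu).$$

Substitute these formulas into one another. With $\pi_\nu=\prod_{\nu'>\nu}\lambda^{\nu'}$, we get the representation and the last inequality in (5.4), where

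$$\lambda_0=\pi_0,\qquad\theta_i=\sum_{\nu=1}^L\pi_\nu\theta_i^\nu,\qquad w=\sum_{\nu=1}^L\pi_\nu w^\nu .$$

Since $\pi_\nu\ge\lambda_0$ and all $p_i$ lie in $P$, (5.3) gives

$$\lambda_0L\,\delta_{j+1}/2\le g(w)\le g(x)\le\Lambda\delta_j .$$

Hence $\lambda_0\le1/4$, and (5.4) is proved.

Now (5.3) and (5.4) give $\sum_{i\le j}\theta_i\delta_i\le g(w)\le\Lambda\delta_j$. As $\delta_i\ge4\Lambda\delta_j$ for $i<j$, we have $\sum_{i<j}\theta_i\le1/4$, and so $\theta_j\ge1/2$. Therefore $g(w)\ge\delta_j/2$, and

$$\sum_{i<j}\theta_i\delta_i\le\alpha_{j+1}\,g(w)-\frac{\delta_j}2\le\Big(\alpha_{j+1}-\frac1{2\Lambda}\Big)g(w)=\alpha_j\,g(w).$$

This is (5.2) with $\lambda=\lambda_0+\theta_j$. □

We next combine all values of $M$ in one play, and allow inexact replies.

**Proposition 5.2.** *Let $X$ be a Banach space which is not superreflexive. We can choose closed convex sets $C_1\supset C_2\supset\cdots$ and tolerances $\varepsilon_t>0$, in response to arbitrary replies $x_t$ with $\operatorname{dist}(x_t,C_t)\le\varepsilon_t$, so that $\bigcap C_t$ is a single point and $\{x_t\}$ is not $M$-Fejér with respect to it for any $M$.*

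*Proof.* We play one stage for each $M=4,5,\dots$. A stage starts with a ball contained in all earlier sets. Take $\eta$ from Lemma 5.1, and translate and rescale so that this ball is $(1+\eta)B_X$. All tolerances in the stage are $\eta$.

Present the ball, and choose $u_0\in B_X$ within $2\eta$ of the reply. Then follow Lemma 5.1, presenting $K_t+\eta B_X$ and choosing $u_t\in K_t$ within $2\eta$ of each reply. When the lemma produces $s$, $t$, $z$ and $\delta$, start the next stage with the ball $B(z,\eta)$.

For every $z'$ in that ball, the replies corresponding to $u_s$ and $u_t$ are at distance at most $4\delta$ and more than $(M-3)\delta$ from $z'$, respectively. The balls of the successive stages shrink to one point, and this estimate applies to it for every $M$. □

*Proof of Theorem 1.1.* Section 4 gives (a)⇒(b) and (a)⇒(d). The implications (b)⇒(c) and (d)⇒(e) are immediate. Proposition 5.2 gives (c)⇒(a).

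To prove (e)⇒(a), let $X$ be reflexive but not superreflexive. Consider a proximal method with the convergence property in (e). We use its iterates as the replies in Proposition 5.2, while constructing the function to be minimized.

Start with $\phi_0=0$. Suppose that, before round $t$, the pairs given to the method satisfy

$$v_n\in\partial\phi_{t-1}(y_n),\qquad \phi_{t-1}(y_n)>0 .$$

Given $C_t$ and $\varepsilon_t$, put

$$\phi_t=\max\{\phi_{t-1},\,c_t\operatorname{dist}(\cdot,C_t)^2\},$$

where $c_t\in(0,1]$ is so small that $\phi_t=\phi_{t-1}$ at the finitely many points $y_n$. Since $\phi_t\ge\phi_{t-1}$, all earlier pairs are proximal pairs for $\partial\phi_t$. The set of minimizers of $\phi_t$ is $C_t$.

Continue the run with $T=\partial\phi_t$ until the current iterate is within $\varepsilon_t$ of $C_t$, and use that iterate as the reply. By strong convergence this takes finitely many steps, possibly none.

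Each new pair has $\phi_t(y_n)>0$. Otherwise $y_n\in C_t$, so that $0\le\phi_t\le\|\cdot-y_n\|^2$ and $v_n=0$. Then (2.1) gives $x_n=y_n\in C_t$, and the round would already have ended. So the construction can be continued.

Let $\bigcap C_t=\{z\}$ and $f=\sup_t\phi_t$. The function $f$ is convex and $0\le f\le\|\cdot-z\|^2$, so it is continuous. Its only minimizer is $z$. For a pair produced in round $t$, we have $f\ge\phi_t$ and $f(y_n)=\phi_t(y_n)$, so $v_n\in\partial f(y_n)$.

We have thus constructed a run for $\partial f$. By Proposition 5.2 it satisfies (1.1) for no $M$, and (e) fails. □

**Remark 5.3.** The last proof uses (2.1) only through the existence of pairs and the implication $v_n=0\Rightarrow y_n=x_n$. Both hold for (4.11) when $X$ is reflexive and strictly convex. In such spaces, (e)⇒(a) therefore also holds for methods based on (4.11).

## References

[1] Y.I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, 1996, 15–50.

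[2] N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos, S.W. Umboh, *Nested convex bodies are chaseable*, Algorithmica, **82**(2020), 1640–1653.

[3] H.H. Bauschke, J.M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev., **38**(1996), 367–426.

[4] J.L. Bentley, J.B. Saxe, *Decomposable searching problems I. Static-to-dynamic transformation*, J. Algorithms, **1**(1980), 301–358.

[5] S. Chebbi, N. Altwaijry, H.K. Xu, *A strongly convergent modification of the proximal point algorithm in nonsmooth Banach spaces*, Fixed Point Theory, **19**(2018), 107–122.

[6] R. Deville, É. Matheron, *Infinite games, Banach space geometry and the eikonal equation*, Proc. London Math. Soc., **95**(2007), 49–68.

[7] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., **47**(1974), 324–353.

[8] P. Enflo, *Banach spaces which can be given an equivalent uniformly convex norm*, Israel J. Math., **13**(1972), 281–288.

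[9] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., **29**(1991), 403–419.

[10] R.C. James, *Some self-dual properties of normed linear spaces*, Ann. of Math. Studies, **69**(1972), 159–175.

[11] S. Kamimura, W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim., **13**(2003), 938–945.

[12] V. Klee, *Circumspheres and inner products*, Math. Scand., **8**(1960), 363–370.

[13] U. Kohlenbach, P. Pinto, *Fejér monotone sequences revisited*, arXiv:2310.06528.

[14] S. Ohsawa, W. Takahashi, *Strong convergence theorems for resolvents of maximal monotone operators in Banach spaces*, Arch. Math., **81**(2003), 439–445.

[15] N. Pischke, *Generalized Fejér monotone sequences and their finitary content*, arXiv:2312.01852.

[16] G. Pisier, *Martingales in Banach Spaces*, Cambridge University Press, 2016.

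[17] R.T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., **14**(1976), 877–898.

[18] S. Simons, *From Hahn–Banach to Monotonicity*, Lecture Notes in Math. 1693, Springer, 2008.

[19] M.V. Solodov, B.F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space*, Math. Program., **87**(2000), 189–202.

[20] W. Takahashi, Y. Takeuchi, R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341**(2008), 276–286.

[21] H.K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal., **16**(1991), 1127–1138.

[22] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66**(2002), 240–256.
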